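\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Convergence Proof for ADMM with Symmetric Gauss-Seidel Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-block ADMM, symmetric Gauss-Seidel, inexact Uzawa method}

\begin{abstract}
Xu, Xu and Ye showed that multi-block ADMM with a symmetric Gauss-Seidel sweep converges on linear systems when the dual step $\omega$ and the penalty $\beta$ satisfy $0<\omega<2\beta$. We deduce their theorem from one block multiplication. If $T$ is the iteration matrix, then $(I-T)^{-1}$ is $\mathrm{diag}(I,\frac{\beta}{\omega}I)$ plus a skew part. Its eigenvalues therefore have real parts between $1$ and $\beta/\omega$. Both numbers exceed $\frac12$, and this gives $\rho(T)<1$.
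\end{abstract}

\maketitle

\section{Introduction.}

The alternating direction method of multipliers (ADMM) solves a separable convex problem
\begin{equation}\label{equ:problem}
\min\ \sum_{i=1}^m\theta_i(x_i)\qquad\mbox{s.t.}\quad Ax=\sum_{i=1}^mA_ix_i=b
\end{equation}
by working on one block of variables at a time \cite{boyd}. For a penalty $\beta>0$, it minimizes
\begin{equation}
\mathcal L(x;\mu)=\sum_{i=1}^m\theta_i(x_i)-\mu^T(Ax-b)+\frac\beta2\|Ax-b\|^2
\end{equation}
over $x_1,\ldots,x_m$ in turn and then updates the multiplier $\mu$. With three blocks this can diverge, even for the zero objective \cite{chyy}. An instance is
\begin{equation}\label{equ:counter}
A=\begin{pmatrix}1&1&1\\1&1&2\\1&2&2\end{pmatrix},\qquad b=0.
\end{equation}

Known remedies include Gaussian back substitution \cite{hty} and a random order of the blocks \cite{sly}. Xu, Xu and Ye \cite{xxy} studied S-ADMM, in which a backward sweep follows each forward sweep. Their main result, \cite[Theorem 2.1]{xxy}, concerns the zero objective: the iteration matrix has spectral radius below $1$ for every dual step $\omega\in(0,2\beta)$.

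Three kinds of argument are in use for results of this type. The first eliminates the multiplier from the eigenvalue equations, obtains a scalar quadratic, and locates its roots. This is done in \cite{xxy}, with real and complex roots treated separately, and a related reduction appears in \cite{sly}. For inexact Uzawa methods, Bai and Wang \cite{bw} locate the roots by a stability criterion for quadratics. The second transforms the inexact Uzawa iteration into a symmetric eigenvalue problem, which must then be estimated \cite{bpv,zulehner}; Jiang, Park and Xu \cite{jpx} place S-ADMM in this framework. The third, used by Chen, Li, Sun and Toh \cite{clst}, rewrites the scheme as a proximal augmented Lagrangian method and rests on a descent inequality. The last two approaches also give results, such as norm estimates or convergence with a nonsmooth block, that we do not pursue.

In this paper we look at $(I-T)^{-1}$, where $T$ is the iteration matrix. This inverse can be written down at once, and the sweep enters only its skew part. The theorem is then read off from the diagonal. No variable is eliminated, no roots are located, and no auxiliary eigenvalue problem or descent inequality is needed.

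The tools are old. That a skew part does not affect bounds on real parts is Bendixson's observation \cite{bendixson}. It is standard for saddle point matrices \cite{bgl}, and Notay \cite{notay} uses the symmetric-plus-skew form to bound the spectra of block preconditioned matrices. Our weight is the one in the norm of Bramble, Pasciak and Vassilev \cite{bpv}. What we add is the use of the explicit inverse \eqref{equ:key}, which we have not seen in earlier work.

Section \ref{sect:sadmm} recalls the algorithm and gives the proof, which relies on no result from the papers above. Section \ref{sect:examples} works out two examples.

\section{S-ADMM.}\label{sect:sadmm}

One step of the method of \cite{xxy} is given in Algorithm \ref{algo:sadmm}.

\begin{algorithm}[H]
\caption{S-ADMM}\label{algo:sadmm}
\begin{enumerate}
\item Starting from $x^k$, minimize $\mathcal L(\,\cdot\,;\mu^k)$ over $x_1,\ldots,x_m$ in turn to get $x^{k+\frac12}$.
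\item Continue over $x_{m-1},\ldots,x_1$ to get $x^{k+1}$.
\item Set $\mu^{k+1}=\mu^k+\omega(b-Ax^{k+1})$.
\end{enumerate}
\end{algorithm}

Let the objective be zero, let $G=\beta A^TA\in\mathbb R^{n\times n}$ be invertible, and let $b=Ax^\star$. Write $G=L+D+L^T$, with $D$ block diagonal and $L$ strictly block lower triangular. Both $G$ and $D$ are positive definite. With $r=A^T\mu^k-G(x^k-x^\star)$, the two sweeps read
\[
(D+L)(x^{k+\frac12}-x^k)=r,\qquad
(D+L^T)(x^{k+1}-x^k)=r-L(x^{k+\frac12}-x^k).
\]
The last right-hand side equals $D(x^{k+\frac12}-x^k)$, so
\begin{equation}\label{equ:sgs}
\tilde G(x^{k+1}-x^k)=r,\qquad \tilde G=(D+L)D^{-1}(D+L^T).
\end{equation}
Together with the dual update, this says that each step multiplies $(x^k-x^\star,\mu^k)$ by
\begin{equation}\label{equ:T}
T=I-\begin{pmatrix}-\tilde G&0\\ \omega A&I\end{pmatrix}^{-1}
\begin{pmatrix}-G&A^T\\ \omega A&0\end{pmatrix}.
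\end{equation}

The iteration neither uses nor changes the component of $\mu$ in $\ker A^T$. We therefore \emph{take the multiplier space to be $\range(A)$}. For square $A$ this is no restriction. For any other $A$ it is necessary, since $T$ fixes $(0,y)$ whenever $A^Ty=0$, and it is made tacitly in \cite{xxy}. Now $A:\mathbb R^n\to\range(A)$ is a bijection. We write $A^{-1}$ for its inverse and $A^{-T}$ for the adjoint of $A^{-1}$.

The following is \cite[Theorem 2.1]{xxy}, with the interval $(0,1)$ enlarged to $(0,1]$.

\begin{theorem}\label{thm:main}
Let $G=\beta A^TA$ be invertible, and let $\tilde G$ be an invertible symmetric matrix such that the eigenvalues of $H=\tilde G^{-1}G$ lie in $(0,1]$. Then $\rho(T)<1$ for $0<\omega<2\beta$.
\end{theorem}

\begin{proof}
The matrix $S=\tilde G-G$ is positive semidefinite, because $G^{-1/2}SG^{-1/2}$ is similar to $H^{-1}-I$. Multiplying out shows that
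\begin{equation}\label{equ:key}
\begin{pmatrix}-\tilde G&0\\ \omega A&I\end{pmatrix}
=\begin{pmatrix}-G&A^T\\ \omega A&0\end{pmatrix}N,
\qquad
N=\begin{pmatrix}I&\frac1\omega A^{-1}\\[3pt] -A^{-T}S&\frac\beta\omega I\end{pmatrix}.
\end{equation}
Hence $N$ is invertible and $T=I-N^{-1}$.

Let $N\binom xy=t\binom xy$ for a nonzero complex vector $\binom xy$. If $y=0$, then $t=1$. Otherwise multiply on the left by $(\omega x^*S,\ y^*)$ and take real parts. The off-diagonal blocks contribute $x^*SA^{-1}y-y^*A^{-T}Sx$, which is purely imaginary, so
\begin{equation}\label{equ:mean}
\re t=\frac{\omega\,x^*Sx+\frac\beta\omega\|y\|^2}{\omega\,x^*Sx+\|y\|^2}.
\end{equation}
Thus $\re t$ is a weighted mean of $1$ and $\beta/\omega$, and so $\re t>\frac12$. This means $|t-1|<|t|$, that is, $|1-1/t|<1$.
\end{proof}

\begin{remark}\label{rem:compare}
The formulas behind the earlier proofs can be recovered from $N$. Put $\langle(x,y),(x',y')\rangle=\omega x^TSx'+y^Ty'$. For a real vector $v$ and $d=(d_x,d_y)=v-Tv$ we have $v=Nd$, whence
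\[
\langle v,v\rangle-\langle Tv,Tv\rangle=2\langle Nd,d\rangle-\langle d,d\rangle
=\omega\,d_x^TSd_x+\Bigl(\frac{2\beta}\omega-1\Bigr)\|d_y\|^2.
\]
This is the descent property of the proximal method. The quadratic of \cite{xxy} appears, in factored form, in the identity
\begin{equation}\label{equ:factor}
(I-N)\Bigl(I-\frac\omega\beta N\Bigr)=
\begin{pmatrix}I-H^{-1}&0\\0&A(I-H^{-1})A^{-1}\end{pmatrix}.
\end{equation}
\end{remark}

\begin{remark}
Two hypotheses of Theorem \ref{thm:main} can be relaxed.

(a) Convex quadratic objectives give $G=\theta+\beta A^TA$ with $\theta$ symmetric positive semidefinite. If $A$ still has full column rank, then \eqref{equ:key} holds with $\frac1\omega A^{-T}\theta A^{-1}$ added to the lower right block of $N$. This adds a nonnegative term to the numerator in \eqref{equ:mean}, so again $\rho(T)<1$.

(b) Symmetry of $\tilde G$ holds automatically in \eqref{equ:sgs}, but it can be dropped. It is not used in \eqref{equ:key} or \eqref{equ:factor}, and the latter gives $(1-t)(1-\frac\omega\beta t)\in(-\infty,0]$ for each eigenvalue $t$ of $N$. If $\re t\le\frac12$, both factors would lie in the open right half-plane, and their product could not lie in $(-\infty,0]$.
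\end{remark}

To apply the theorem to Algorithm \ref{algo:sadmm} we need a classical property of the symmetric sweep. It also shows why the endpoint $1$, which is excluded in \cite{xxy}, has to be allowed.

\begin{lemma}\label{lem:sgs}
For $\tilde G$ as in \eqref{equ:sgs}, the eigenvalues of $H$ lie in $(0,1]$, and $1$ is one of them.
\end{lemma}

\begin{proof}
Expanding \eqref{equ:sgs} gives $S=LD^{-1}L^T$. This matrix is positive semidefinite, and it is singular because $L$ is. Finally, $H^{-1}$ is similar to $I+G^{-1/2}SG^{-1/2}$.
\end{proof}

\begin{corollary}
Let the objective be zero, let $A$ have full column rank, and let $b=Ax^\star$ and $\omega>0$. Algorithm \ref{algo:sadmm} converges from every starting point if and only if $\omega<2\beta$. In that case $x^k$ tends to $x^\star$ and $\mu^k$ tends to the component of $\mu^0$ in $\ker A^T$, both at a linear rate.
\end{corollary}

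\begin{proof}
The component of $\mu^k$ in $\ker A^T$ is constant, and the rest of $(x^k-x^\star,\mu^k)$ is multiplied by $T$ at each step. For $\omega<2\beta$, Lemma \ref{lem:sgs} and Theorem \ref{thm:main} give $\rho(T)<1$. Conversely, choose a real $x\ne0$ with $Sx=0$ and put $v=(x,(\beta-\omega)Ax)$. Then $Nv=\frac\beta\omega v$, so $T^kv=(1-\frac\omega\beta)^kv$. This has no limit when $\omega\ge2\beta$.
\end{proof}

\section{Numerical Examples}\label{sect:examples}

Both examples are small enough to compute exactly by hand.

\subsection{The three-block example of \cite{chyy}}
For \eqref{equ:counter} we have
\[
G^{-1}=\frac1\beta\begin{pmatrix}5&-1&-2\\-1&2&-1\\-2&-1&2\end{pmatrix},\qquad
S=\frac\beta6\begin{pmatrix}0&0&0\\0&32&40\\0&40&99\end{pmatrix}.
\]
The eigenvalues of $G^{-1}S$ are $s=0$ and $s=\frac76(13\pm\sqrt{73})$. Take $\omega=\beta$. By \eqref{equ:factor}, the eigenvalues of the real matrix $N$ are $1\pm i\sqrt s$. They lie on the line $\re t=1$, as \eqref{equ:mean} requires. The eigenvalues of $T$ have moduli $\sqrt{s/(1+s)}$, so $\rho(T)\approx0.981$.

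\subsection{A rectangular system}
In Theorem \ref{thm:main} take $A=(1,0)^T$, $\beta=\omega=1$ and $\tilde G=2$, so that $H=\frac12$. If all multipliers in $\mathbb R^2$ are admitted, then \eqref{equ:T} becomes
\[
\frac12\begin{pmatrix}1&1&0\\-1&1&0\\0&0&2\end{pmatrix}.
\]
The last coordinate spans $\ker A^T$ and carries the eigenvalue $1$, so the restriction to $\range(A)$ cannot be omitted. On the first two coordinates $N=\bigl(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\bigr)$, and $T$ has eigenvalues $\frac12(1\pm i)$.

\section{Conclusions}

The convergence of S-ADMM on linear systems follows from the identity \eqref{equ:key}. The error $S$ of the symmetric sweep appears only in the skew part of $(I-T)^{-1}$. It can slow the iteration down, but it cannot move the real parts of the eigenvalues of $(I-T)^{-1}$ outside the interval between $1$ and $\beta/\omega$. The sharp step size condition $\omega<2\beta$ says that this interval lies to the right of $\frac12$.

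\end{document}
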